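\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\C{\mathbb C}\def\E{\mathbb E}\def\PP{\mathbb P}\def\HH{\mathbb H}
\def\va{\bm a}\def\vh{\bm h}\def\vu{\bm u}\def\vv{\bm v}\def\vw{\bm w}
\def\vx{\bm x}\def\vy{\bm y}\def\vz{\bm z}\def\vo{\bm\omega}
\def\mA{\bm A}\def\mB{\bm B}\def\mI{\bm I}\def\mO{\bm O}\def\mP{\bm P}\def\mQ{\bm Q}
\def\De{\bm\Delta}\def\Ga{\bm\Gamma}\def\tH{\mathsf H}
\def\dg{d_\gamma}\def\hh{\widehat{\bm h}_T}\def\sV{s_{\mathcal V}}
\def\cS{\mathcal S}\def\cJ{\mathcal J}\def\cE{\mathcal E}\def\cC{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
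\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}_{\mathbb T}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sharp Guarantees at Every Temperature for the MLE\\ in the Phaseless Gumbel--Softmax Index Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of a signal in $\C^d$ from $T$ indices, each drawn from a softmax over $N$ phaseless measurements. Chen, Hu, Jiang, Meng, Wei and Zhang proved a $d/T$ rate under an identifiability condition and a sample-size condition. For Haar--Stiefel probing the latter asks for $T\gtrsim d^{13}$. We show that the excess risk is $O((1+R^2/\tau)d/T)$ for every bounded design and every $T$, with no identifiability condition, where $R$ is the constraint radius and $\tau$ the temperature. The linear dependence on $R^2/\tau$ cannot be improved. Their theorem, with absolute constants, follows under much weaker hypotheses. For Haar--Stiefel probing with an orthonormal codebook and $T\gtrsim d$, we determine the minimax rate of direction recovery up to absolute constants, at every temperature and codebook size, and show that the maximum likelihood estimator attains it. The rate has a transition at $\tau=\|\vh\|_2^2/d$, below which a large codebook gains a factor $\log N$. For noiseless indices the optimal angular error is $d/(T\sqrt{\log N})$.
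\end{abstract}

\section{Introduction}

This paper concerns the estimation of $\vh\in\C^d\setminus\{\bm0\}$ from independent indices $I_1,\dots,I_T\in[N]$ with
\begin{equation}\label{eq:model}
\PP\{I_t=i\}=p_t(i;\vh),\qquad
p_t(i;\vx):=\frac{\exp(|\va_{t,i}^\tH\vx|^2/\tau)}{\sum_{j=1}^N\exp(|\va_{t,j}^\tH\vx|^2/\tau)} .
\end{equation}
The vectors $\va_{t,i}\in\C^d$ and the temperature $\tau>0$ are known. Equivalently, $I_t$ locates the largest of $N$ intensities after each is perturbed by Gumbel noise of scale $\tau$.

Chen et al.\ \cite{source} proposed this \emph{phaseless Gumbel--Softmax index model} for precoding matrix indicator (PMI) feedback in frequency-division duplex MIMO systems. There $\vh$ is the downlink channel and $\va_{t,i}=\mQ_t\vv_i$, for a probing matrix $\mQ_t\in\C^{d\times p}$ and a codebook $\vv_1,\dots,\vv_N\in\C^p$. The limit $\tau\to0$ is the hard PMI rule, which reports the strongest codeword.

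Put $\dg:=d+\log(1/\gamma)$. The main result of that paper \cite[Theorem~3.3]{source} treats the maximum likelihood estimator (MLE) over a ball of radius $R$. With probability $1-\gamma$, its excess risk is $O(\dg/T)$ and its squared error modulo phase is $O(\tau^2\dg/(T\kappa\|\vh\|_2^2))$. Here $\kappa$ is the lower constant in a Fisher-frame inequality, assumed on the whole convex hull of the lifted parameter set. The theorem also requires, among other conditions,
\begin{equation}\label{eq:old}
T\gtrsim\frac{R^4\tau^2\dg}{\kappa^2\|\vh\|_2^4\rho^4}
\qquad\text{for some}\qquad
\rho\lesssim\frac{\kappa\|\vh\|_2^2}{R+R^3/\tau}.
\end{equation}
For Haar-distributed $\mQ_t$, the value verified in \cite{source} is $\kappa\asymp e^{-2R^2/\tau}d^{-2}$.

This leaves two gaps. When $R$, $\tau$ and $\|\vh\|_2$ are of order one, \eqref{eq:old} reads $T\gtrsim d/\kappa^6\asymp d^{13}$. Moreover, a typical intensity is $\|\vh\|_2^2/d$, so \eqref{eq:model} resembles the hard rule only when $\tau\lesssim\|\vh\|_2^2/d$. In that range the upper and lower bounds of \cite{source} differ by a factor exponential in $d$. We address both gaps.

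\subsection{Related Work}

\paragraph{Index feedback and quantized phase retrieval}
Besides \cite{source}, the closest work is that of Chen, Li, Liu and Wei \cite{hard} on hard indices for real signals under Haar probing. For well-separated codebooks they bound the minimax angular error above by $O((d/T)\log(eNT/d))$ and below by a multiple of $d/(T\sqrt{\log N}\log(eNT/d))$. They also treat dense codebooks. They do not consider noisy indices. We use an observation that appears in their proof: a mispredicted index costs at least $\log2$ in softmax loss. Recovery from pairwise comparisons of intensities goes back to Mroueh and Rosasco \cite{mroueh}, and Chen and Yuan \cite{chenyuan} found near-optimal rates for thresholded magnitudes.

\paragraph{Logistic regression}
For binary logistic regression with Gaussian design, Hsu and Mazumdar \cite{hsu} identified three temperature regimes for direction recovery; see also \cite{kvdg}. Chardon, Lerasle and Mourtada \cite{clm} proved the optimal excess risk and sample size for the MLE by convex localization. Recent refinements concern norm estimation \cite{chenmaz} and the likelihood ratio \cite{cpz}. The latter work treats strong signals by a separate direct argument, as we do. These papers have two classes and linear logits, whereas our logits are quadratic and our bounds are uniform in $N$.

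\paragraph{Rank constraints under arbitrary designs}
Law, Ritov, Zhang and Zhu \cite{law} showed that rank-constrained least squares predicts nearly optimally with no condition on the design. Zhang and Kileel \cite{zk} bound covering numbers of semialgebraic sets. The covering estimate we need follows from Dudley's random-sampling argument \cite{dudley} and Warren's theorem \cite{warren}.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A fast rate for every design and sample size.}
The excess risk is at most $C(1+R^2/\tau)\dg/T$ under boundedness alone (Theorem~\ref{thm:global}). Under the same assumption, \cite[Theorem~3.1]{source} gives $C(R^2/\tau)\sqrt{\dg/T}$. Both conclusions of \cite[Theorem~3.3]{source} hold as soon as $T\gtrsim\dg/\kappa$, with the Fisher inequality assumed only at the truth (Theorem~\ref{thm:local}).

\item \textbf{Linear sample size for Haar--Stiefel probing.}
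Let $\beta=\|\vh\|_2^2/(d\tau)$. The excess risk is at most $C\dg/T$ once $T\gtrsim(1+\beta)\dg$, whatever the radius $R\ge\|\vh\|_2$. This holds for every codebook of constant spread when $\beta\le1/8$ (Theorem~\ref{thm:warm}), and for orthonormal codebooks at every $\beta$ (Theorem~\ref{thm:all}).

\item \textbf{The minimax rate at every temperature.}
For orthonormal codebooks and $T\gtrsim d$, the minimax squared angular error has order
\[
\min\Big\{1,\ \frac{1+\beta}{\beta^2}\max\Big\{1-\beta,\frac1{\log N}\Big\}\frac dT+\frac{d^2}{T^2\log N}\Big\},
\]
and the MLE attains it (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}). The rate includes hard indices. For complex orthonormal codebooks it has none of the logarithmic gaps present in \cite{hard}.
\end{itemize}

\paragraph{Analytical challenges.}
Condition \eqref{eq:old} comes from using a slow rate to enter a neighborhood where the Hessian is nearly constant. We avoid the Hessian. The loss is convex along rays in the lifted space, and the cone of lifted differences has entropy $O(d)$ in every Euclidean norm, so we can localize directly in the Fisher norm. At low temperature we then need moment bounds that are uniform in $\beta$ and $N$. We obtain them by drawing a second index and conditioning on the two indices being different. Under this conditioning the two selected intensities have a log-concave law.

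\subsection{Notation and Organization}

\paragraph{Notation}
The Hermitian $d\times d$ matrices form a real inner product space $\HH$ with $\ip{\mA}{\mB}=\tr(\mA\mB)$. The traceless part of $\De\in\HH$ is $\De^\circ$. For a scalar random variable $Y$, put $\|Y\|_k=(\E|Y|^k)^{1/k}$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $\gamma\in(0,1)$, $N\ge2$ and $H_N=\sum_{j\le N}1/j\asymp\log N$. The two error measures are
\[
\dist(\vx,\vh)=\min_\phi\|e^{\mathrm i\phi}\vx-\vh\|_2,\qquad
\sin^2\angle(\vx,\vh)=1-\frac{|\vx^\tH\vh|^2}{\|\vx\|_2^2\|\vh\|_2^2},
\]
with $\sin\angle(\bm0,\vh):=1$. The second is one minus the beam precision of \cite{source}. They satisfy $\dist(\vx,\vh)\ge\|\vh\|_2\sin\angle(\vx,\vh)$.

\paragraph{Organization}
Section~\ref{sec:mle} defines the estimator and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} derives them from six lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:end} lists open questions.

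\section{Maximum Likelihood Estimation (MLE)}\label{sec:mle}

As in \cite{source}, let
\[
L_T(\vx)=-\frac1T\sum_{t=1}^T\log p_t(I_t;\vx),\qquad
\hh\in\operatorname*{arg\,min}_{\|\vx\|_2\le R}L_T(\vx).
\]
The excess risk is the expectation of $L_T(\vx)-L_T(\vh)$ given the design:
\[
\cE_T(\vx):=\frac1T\sum_{t=1}^T\KL\big(p_t(\cdot;\vh)\,\|\,p_t(\cdot;\vx)\big).
\]

We work with a lifted form of these quantities. Write $\mA_{t,i}=\va_{t,i}\va_{t,i}^\tH$, $p_{t,i}=p_t(i;\vh)$ and
\[
\De_{\vx}=\vx\vx^\tH-\vh\vh^\tH,\qquad
\cS=\{\vx\vx^\tH-\vy\vy^\tH:\vx,\vy\in\C^d\}.
\]
The set $\cS$ is a cone containing every $\De_{\vx}$. Let $I_t'$ be an independent copy of $I_t$ given the design. For $\De\in\HH$ set $\theta_{t,i}=\ip{\mA_{t,i}}{\De}/\tau$ and
\[
D_t(\De)=\theta_{t,I_t}-\theta_{t,I_t'},\quad
W_t(\De)=\theta_{t,I_t}-\sum_ip_{t,i}\theta_{t,i},\quad
K_t(\De)=\log\sum_ip_{t,i}e^{\theta_{t,i}}-\sum_ip_{t,i}\theta_{t,i}.
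\]
The sum $W=\sum_tW_t$ is linear and centered. The sum $K=\sum_tK_t$ is convex, with $K(\bm0)=0$. By \eqref{eq:model},
\begin{equation}\label{eq:lift}
T\{L_T(\vx)-L_T(\vh)\}=K(\De_{\vx})-W(\De_{\vx}),\qquad T\cE_T(\vx)=K(\De_{\vx}).
\end{equation}
Since $W_t$ is a conditional expectation of $D_t$, we have $\E|W_t|^k\le\E|D_t|^k$ for $k\ge1$.

\section{Non-asymptotic Performance Guarantees}\label{sec:results}

\subsection{Global excess-risk bound}

\begin{assumption}[Bounded design]\label{as:bdd}
$0<\|\vh\|_2\le R$, and the $\va_{t,i}$ are deterministic with $\|\va_{t,i}\|_2\le1$.
\end{assumption}

\begin{theorem}[Fast rate without identifiability]\label{thm:global}
Under Assumption~\ref{as:bdd}, for every $T\ge1$, with probability at least $1-\gamma$,
\[
\cE_T(\hh)\le C\Big(1+\frac{\fro{\hh\hh^\tH-\vh\vh^\tH}}{\tau}\Big)\frac{\dg}{T}
\le2C\Big(1+\frac{R^2}{\tau}\Big)\frac{\dg}T .
\]
\end{theorem}

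\begin{remark}[The factor $R^2/\tau$ is necessary]
Let $N=2$, $R^2\ge5\tau$ and $1\le k\le T$. Take $\va_{t,1}=\bm e_1$ for $t\le k$, all other measurement vectors zero, and $\vh=\sqrt\tau\bm e_1$. With probability $(e/(1+e))^k>2^{-k}$ we observe $I_1=\dots=I_k=1$. In that case $|\bm e_1^\tH\hh|=R$, and
\[
\cE_T(\hh)\ge\frac kT\Big(\frac{R^2}{(1+e)\tau}-\log2\Big)\ge\frac{R^2k}{8\tau T}.
\]
So no factor of smaller order than $R^2/\tau$ is possible. For $\gamma=2^{-k}$ with $d\le k\le T$, the whole bound is attained up to a constant.
\end{remark}

\subsection{Parametric bounds with absolute constants}

\begin{assumption}[Fisher inequality at the truth]\label{as:fisher}
There is $\kappa>0$ such that, whenever $\|\vx\|_2\le R$,
\[
\frac1T\sum_{t=1}^T\sum_{i,j=1}^Np_{t,i}p_{t,j}\ip{\mA_{t,i}-\mA_{t,j}}{\De_{\vx}}^2\ge\kappa\fro{\De_{\vx}}^2 .
\]
\end{assumption}

This is the lower half of \cite[Assumption~2]{source}, required only at the base point $\vh\vh^\tH$ and only for differences from that point.

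\begin{theorem}[Excess risk and quotient error]\label{thm:local}
Under Assumptions~\ref{as:bdd} and~\ref{as:fisher}, if $T\ge C\dg/\kappa$, then with probability at least $1-\gamma$,
\[
\cE_T(\hh)\le C\frac{\dg}T,\qquad
\dist^2(\hh,\vh)\le C\frac{\tau^2\dg}{T\kappa\|\vh\|_2^2}.
\]
For arbitrary $T\ge1$, the second bound holds with $\tau^2$ replaced by $(\tau+R^2)^2$.
\end{theorem}

Theorem~\ref{thm:local} contains \cite[Theorem~3.3]{source}. That theorem imposes four lower bounds on $T$, and the last of them, $T\gtrsim R^2\dg/(\kappa\|\vh\|_2^2)$, already implies ours. When $R^2/\tau$ is bounded, no sample-size condition is needed at all.

\subsection{Haar--Stiefel designs}

From now on probabilities are taken over both the design and the indices.

\begin{assumption}[Haar--Stiefel design]\label{as:haar}
$d\ge3$, $0<\|\vh\|_2\le R$, and $\va_{t,i}=\mQ_t\vv_i$. The $\vv_i\in\C^p$ are unit vectors, and the $\mQ_t$ are independent and Haar distributed on $\{\mQ\in\C^{d\times p}:\mQ^\tH\mQ=\mI_p\}$.
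\end{assumption}

Define the effective inverse temperature and, following \cite{source}, the codebook spread:
\[
\beta=\frac{\|\vh\|_2^2}{d\tau},\qquad
\sV=\frac1{N^2}\sum_{i,j}\fro{\vv_i\vv_i^\tH-\vv_j\vv_j^\tH}^2 .
\]
We assume $\sV>0$. If the coherence of the codebook is bounded away from one, then $\sV\asymp1$.

\begin{theorem}[Arbitrary codebooks]\label{thm:warm}
Under Assumption~\ref{as:haar}, if $\beta\le1/8$ and $T\ge C\dg/\sV$, then with probability at least $1-\gamma$,
\[
\cE_T(\hh)\le C\frac{\dg}T,\qquad
\dist^2(\hh,\vh)\le C\frac{\tau^2d^2\dg}{T\sV\|\vh\|_2^2}.
\]
\end{theorem}

In \cite{source} this error is obtained for fixed $R^2/\tau$, hence $\beta=O(1/d)$, and for $T\gtrsim d^{13}$. To cover all temperatures, put
\[
\Lambda(\beta)=\min\Big\{H_N,\frac1{(1-\beta)_+}\Big\},\qquad
\cJ(\beta)=\frac{\beta^2}{1+\beta}\,\Lambda(\beta),
\]
with $1/0=\infty$. Both functions are nondecreasing, and $\Lambda\ge1$. By Lemma~\ref{lem:ortho} below, $\cJ(\beta)$ is the order of the Fisher information that one round carries about a rotation of $\vh$.

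\begin{theorem}[Orthonormal codebooks at every temperature]\label{thm:all}
Let Assumption~\ref{as:haar} hold with orthonormal $\vv_1,\dots,\vv_N$. If $T\ge C\dg$, then with probability at least $1-\gamma$,
\begin{equation}\label{eq:angle}
\sin^2\angle(\hh,\vh)\le C\Big\{\frac{\dg}{T\cJ(\beta)}+\frac{\dg^2}{T^2H_N}\Big\}.
\end{equation}
If $T\ge C(1+\beta)\dg$, then on the same event
\begin{equation}\label{eq:allrisk}
\cE_T(\hh)\le C\frac{\dg}T,\qquad
\dist^2(\hh,\vh)\le C(1+\beta)^3\frac{\tau^2d^2\dg}{T\|\vh\|_2^2}.
\end{equation}
\end{theorem}

\subsection{Minimax lower bound}

For the design in Assumption~\ref{as:haar}, define
\[
\mathcal R_T(\beta)=\inf_{\widetilde{\vh}}\ \sup_{\|\vh\|_2^2=d\tau\beta}\E\sin^2\angle(\widetilde{\vh},\vh),
\]
where the estimator sees the design and the indices and may depend on $\beta$. We also allow $\beta=\infty$, with $\cJ(\infty)=\infty$. This denotes hard indices $I_t=\arg\max_i|\va_{t,i}^\tH\vh|$ with $\|\vh\|_2=1$.

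\begin{theorem}[Minimax lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For any codebook, $\beta\le1/8$ and $T\ge1$, we have $\mathcal R_T(\beta)\ge c\min\{1,d/(T\sV\beta^2)\}$.
\item[(b)] For an orthonormal codebook, $0<\beta\le\infty$ and $T\ge d$,
\[
\mathcal R_T(\beta)\ge c\min\Big\{1,\frac d{T\cJ(\beta)}+\frac{d^2}{T^2H_N}\Big\}.
\]
\end{enumerate}
\end{theorem}

Multiplying (a) by $\|\vh\|_2^2$ shows that the distance bound in Theorem~\ref{thm:warm} has the optimal order whenever it is below $\|\vh\|_2^2$. Part (b) matches Theorem~\ref{thm:all}.

\begin{corollary}\label{cor:rate}
For an orthonormal codebook and $T\ge Cd$,
\[
\mathcal R_T(\beta)\asymp
\begin{cases}
\min\{1,(1-\beta)d/(T\beta^2)\},&0<\beta\le1-1/H_N,\\
d/(T\beta\log N),&1-1/H_N\le\beta\le T/d,\\
d^2/(T^2\log N),&T/d\le\beta\le\infty.
\end{cases}
\]
For finite $\beta$ this rate is attained by the MLE with any $R\ge\|\vh\|_2$. For $\beta=\infty$ it is attained by any nonzero estimate that reproduces all the observed indices.
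\end{corollary}

\begin{remark}
For $\beta\le1-c$ the codebook size does not affect the rate, while for $\beta\ge1$ it gains a factor $\log N$. This parallels the freezing transition in Derrida's random energy model \cite{derrida}. Also, for $d\le T\ll\beta d$ no estimator achieves the Fisher rate $d/(T\cJ(\beta))$. In this sense the threshold $(1+\beta)d$ in Theorem~\ref{thm:all} is the true start of the parametric regime.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Auxiliary Lemmas}

We use two elementary inequalities that also appear in \cite{source}:
\begin{equation}\label{eq:geom}
\fro{\De_{\vx}}^2\ge\tfrac12\|\vh\|_2^2\dist^2(\vx,\vh),\qquad
\fro{\De_{\vx}^\circ}^2\ge(1-1/d)\fro{\De_{\vx}}^2 .
\end{equation}
For the first, put $s=\|\vx\|_2^2+\|\vh\|_2^2$ and $s'=2|\vx^\tH\vh|$. Then $\fro{\De_{\vx}}^2\ge(s-s')(s+s')/2$ and $s-s'=\dist^2(\vx,\vh)$. For the second, $\De_{\vx}$ has at most one positive and one negative eigenvalue, so $(\tr\De_{\vx})^2\le\fro{\De_{\vx}}^2$.

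Let $\E_t$ denote expectation over $(I_t,I_t')$ given the design. Each exceptional event below has probability at most $e^{-\dg}=\gamma e^{-d}$, and the factor $e^{-d}$ absorbs the union bounds.

\begin{lemma}[Curvature]\label{lem:curv}
For all $\De\in\HH$, $\displaystyle K_t(\De)\ge\E_t\frac{D_t(\De)^2}{8+2|D_t(\De)|}$.
\end{lemma}

\begin{lemma}[Maximal inequality on the cone]\label{lem:chain}
Let $\tn{\cdot}^2$ be a positive semidefinite quadratic form on $\HH$. Let $\xi_1,\dots,\xi_T$ be independent random real functions on $\HH$ that vanish at $\bm0$ and are almost surely continuous for $\tn\cdot$. Suppose that for all $\De,\De'\in\HH$ and all integers $k\ge2$,
\begin{equation}\label{eq:incr}
\sum_t\E|\xi_t(\De)-\xi_t(\De')|^k\le k!\,\dg^{1-k/2}\,\tn{\De-\De'}^k .
\end{equation}
There is an absolute constant $C_1\ge1$ such that for each $r>0$, with probability at least $1-e^{-\dg}$,
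\[
\Big|\sum_t\{\xi_t(\De)-\E\xi_t(\De)\}\Big|\le C_1r\sqrt{\dg}
\quad\text{for all }\De\in\cS\text{ with }\tn\De=r .
\]
\end{lemma}

When the rounds have i.i.d.\ designs, put $\sigma^2(\De)=\E D_1(\De)^2$. Call the model \emph{$\zeta$-regular} if
\begin{equation}\label{eq:reg}
\E|D_1(\De)|^k\le k!\,\zeta^{1-k/2}\sigma(\De)^k\qquad(\De\in\HH,\ k=2,3,\dots).
\end{equation}
Since $k^k\le e^kk!$ and $k\le6(k/2-1)$ for $k\ge3$, the model is $s/(eL)^6$-regular whenever, for some $s>0$ and $L\ge1$,
\begin{equation}\label{eq:suff}
\E|D_1(\De)|^k\le s\big(Lk\,\sigma(\De)/\sqrt s\big)^k\qquad(\De\in\HH,\ k\ge3).
\end{equation}
Summing the exponential series in a $\zeta$-regular model gives
\begin{equation}\label{eq:mgf}
\log\E e^{D_1(\De)}\le2\sigma^2(\De)\qquad\text{if }\sigma^2(\De)\le\zeta/4 .
\end{equation}

\begin{lemma}[Localization in the Fisher norm]\label{lem:loc}
Suppose the designs are i.i.d., the model is $\zeta$-regular and $T\zeta\ge C\dg$. With probability at least $1-2e^{-\dg}$, every $\vx\in\C^d$ with $L_T(\vx)\le L_T(\vh)$ satisfies
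\[
\max\{\sigma^2(\De_{\vx}),\cE_T(\vx)\}\le625\,C_1^2\,\dg/T .
\]
\end{lemma}

\begin{lemma}[Fisher norm at high temperature]\label{lem:warm}
Under Assumption~\ref{as:haar} with $\beta\le1/8$, the model is $c\sV$-regular and $\sigma^2(\De)\asymp\sV\fro{\De^\circ}^2/(d\tau)^2$.
\end{lemma}

Let $\vu=\vh/\|\vh\|_2$ and $\mP=\mI-\vu\vu^\tH$. Every $\De\in\HH$ has a unique decomposition
\begin{equation}\label{eq:dec}
\De=\lambda\mI+\delta\vu\vu^\tH+\vw\vu^\tH+\vu\vw^\tH+\Ga,
\qquad\vw\perp\vu,\quad\Ga=\mP\Ga\mP,\quad\tr\Ga=0 .
\end{equation}
For $\vx=\alpha\vu+\vz$ with $\alpha\ge0$ and $\vz\perp\vu$, the components of $\vx\vx^\tH$ satisfy
\begin{equation}\label{eq:comp}
\delta=\alpha^2-\frac{\|\vz\|_2^2}{d-1},\qquad\vw=\alpha\vz,\qquad\fro\Ga^2=\frac{d-2}{d-1}\|\vz\|_2^4 .
\end{equation}

\begin{lemma}[Fisher norm at every temperature]\label{lem:ortho}
Under Assumption~\ref{as:haar} with an orthonormal codebook, the model is $c/(1+\beta)$-regular. There is $g=g(\beta,N,d)$ with $c/(1+\beta)\le g\le C\Lambda(\beta)$ such that
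\begin{equation}\label{eq:fisher}
\sigma^2(\De)\asymp\frac{g^2\delta^2+\Lambda(\beta)\|\vw\|_2^2+\fro\Ga^2}{(1+\beta)(d\tau)^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:root}
\E\sum_ip_{1,i}^{1/2}\le1+4/\beta\qquad\text{if }\beta\ge4 .
\end{equation}
\end{lemma}

Let $\va_{t,(1)}$ and $\va_{t,(2)}$ be the measurement vectors of round $t$ with the largest and second largest values of $|\va_{t,i}^\tH\vh|$. Say that $\vx$ \emph{reverses} round $t$ if $|\va_{t,(2)}^\tH\vx|>|\va_{t,(1)}^\tH\vx|$.

\begin{lemma}[Few reversals force a small angle]\label{lem:rev}
Let Assumption~\ref{as:haar} hold with an orthonormal codebook. For every $A\ge1$ there is $C_A$, depending only on $A$, with the following property. If $T\ge C_A\dg$, then with probability at least $1-2e^{-\dg}$, every $\vx\ne\bm0$ that reverses at most $A\dg$ rounds satisfies $\sin\angle(\vx,\vh)\le C_A\dg/(T\sqrt{H_N})$.
\end{lemma}

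\subsection{Proof of Theorem~\ref{thm:global}}

Put
\[
V(\De)=\sum_t\E D_t(\De)^2,\qquad b(\De)=\sqrt2\,\fro\De/\tau,\qquad\tn\De^2=V(\De)+\dg\,b(\De)^2 .
\]
As $\fro{\mA_{t,i}-\mA_{t,j}}\le\sqrt2$, we have $|D_t|\le b$. Hence
\[
\sum_t\E|W_t(\De)|^k\le Vb^{k-2}\le\dg^{1-k/2}\,\tn\De^k .
\]
Apply Lemma~\ref{lem:chain} to the linear functions $W_t$ and use homogeneity. With probability at least $1-\gamma$,
\[
W(\De)\le C_1\big\{\sqrt{\dg V(\De)}+\dg\,b(\De)\big\}\qquad\text{for all }\De\in\cS .
\]
Now evaluate $K,W,V,b$ at $\De_{\hh}$. Since $\vh$ is feasible, \eqref{eq:lift} gives $K\le W$. Lemma~\ref{lem:curv} gives $V\le(8+2b)K$. Therefore
\[
K\le C_1\sqrt{\dg(8+2b)K}+C_1\dg b\le\tfrac12K+\tfrac12C_1^2\dg(8+2b)+C_1\dg b,
\]
and so
\begin{equation}\label{eq:self}
K\le C(1+b)\dg,\qquad V\le C(1+b)^2\dg .
\end{equation}
The theorem follows from $K=T\cE_T(\hh)$ and $\fro{\De_{\hh}}\le\sqrt2R^2$. \qed

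\subsection{Proof of Theorem~\ref{thm:local}}

Work on the event where \eqref{eq:self} holds. Assumption~\ref{as:fisher} gives $V\ge T\kappa b^2/2$, so
\begin{equation}\label{eq:b}
\Big(\frac b{1+b}\Big)^2\le\frac{C\dg}{T\kappa}.
\end{equation}
Under the sample-size condition the right side is at most $1/4$, and hence $b\le1$. Then \eqref{eq:self} gives $K\le C\dg$, and \eqref{eq:b} gives $\fro{\De_{\hh}}^2\le C\tau^2\dg/(T\kappa)$. Conclude by \eqref{eq:geom}. For arbitrary $T$, use $1+b\le1+2R^2/\tau$ in \eqref{eq:b}. \qed

\subsection{Proof of Theorem~\ref{thm:warm}}

Lemmas~\ref{lem:loc} and~\ref{lem:warm} give $\cE_T(\hh)\le C\dg/T$ and $\fro{\De_{\hh}^\circ}^2\le C(d\tau)^2\dg/(T\sV)$. Apply both inequalities in \eqref{eq:geom}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $C_*$ be a large absolute constant.

\paragraph{The case $T\ge C_*(1+\beta)\dg$}
By Lemmas~\ref{lem:loc} and~\ref{lem:ortho}, with probability at least $1-\gamma$, both $\cE_T(\hh)$ and $\sigma^2:=\sigma^2(\De_{\hh})$ are at most $625C_1^2\dg/T$. By \eqref{eq:fisher},
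\[
\fro{\De_{\hh}^\circ}^2\le\delta^2+2\|\vw\|_2^2+\fro\Ga^2\le C(1+\beta)^3(d\tau)^2\sigma^2 .
\]
Together with \eqref{eq:geom}, this proves \eqref{eq:allrisk}.

After a change of phase, write $\hh=\|\vh\|_2(\alpha\vu+\vz)$ with $\alpha\ge0$ and $\vz\perp\vu$. Put $\delta_0=\alpha^2-1-\|\vz\|_2^2/(d-1)$. Then \eqref{eq:comp} and \eqref{eq:fisher} give
\[
\sigma^2\ge c\,\frac{\beta^2\delta_0^2}{(1+\beta)^3}+c\,\cJ(\beta)\,\alpha^2\|\vz\|_2^2 .
\]
There are three possibilities.
\begin{itemize}
\item If $|\delta_0|\le1/2$, then $\alpha^2\ge1/2$, and $\sin^2\angle(\hh,\vh)\le\|\vz\|_2^2/\alpha^2\le4\alpha^2\|\vz\|_2^2\le C\sigma^2/\cJ(\beta)$.
\item If $|\delta_0|>1/2$ and $\beta<1/2$, then $\sigma^2\gtrsim\beta^2\gtrsim\cJ(\beta)$. The same bound holds because $\sin^2\le1$.
\item If $|\delta_0|>1/2$ and $\beta\ge1/2$, then $\sigma^2\ge c/(1+\beta)$. For large $C_*$ this contradicts $\sigma^2\le625C_1^2\dg/T$.
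\end{itemize}
This proves \eqref{eq:angle}.

\paragraph{The case $C\dg\le T<C_*(1+\beta)\dg$}
Taking $C\ge5C_*$ forces $\beta>4$. By \eqref{eq:root} and independence, $\E\exp(TL_T(\vh)/2)\le e^{4T/\beta}$. So with probability at least $1-e^{-\dg}$,
\[
TL_T(\hh)\le TL_T(\vh)\le8T/\beta+2\dg\le(10C_*+2)\dg .
\]
For large $C$ this excludes $\hh=\bm0$, since $TL_T(\bm0)=T\log N$.

Suppose that $\hh$ reverses round $t$. If $I_t$ is the index of $\va_{t,(1)}$, then $p_t(I_t;\hh)\le1/2$. Otherwise $p_t(I_t;\vh)\le1/2$. Each reversed round thus contributes at least $\log2$ to $TL_T(\hh)+TL_T(\vh)$, and all other contributions are nonnegative. So at most $A\dg$ rounds are reversed, with $A=(20C_*+4)/\log2$. Lemma~\ref{lem:rev} gives \eqref{eq:angle}. The failure probability is at most $3e^{-\dg}\le\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Packing}
Fix a unit vector $\vu_0$ and $0<\rho\le1/2$. By a volume comparison, the ball of radius $\rho$ in $\vu_0^\perp$ contains $M\ge2^{2d-2}$ points $\vw_j$ at mutual distance at least $\rho/2$. Choose $\phi_j\in[0,\pi/4]$ with $\cos\phi_j\sin\phi_j=\|\vw_j\|_2$, and define the unit vectors $\vu_j=\cos\phi_j\,\vu_0+\vw_j/\cos\phi_j$. Then $\sin\angle(\vu_j,\vu_0)\le\sqrt2\rho$. Comparing off-diagonal blocks gives, for distinct $j,k\in[M]$,
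\[
\sin\angle(\vu_j,\vu_k)=\fro{\vu_j\vu_j^\tH-\vu_k\vu_k^\tH}/\sqrt2\ge\|\vw_j-\vw_k\|_2\ge\rho/2 .
\]
The equality also shows that $\sin\angle$ is a metric on lines.

Let $P_{j,\beta}$ be the law of one round, design included, for direction $\vu_j$ and inverse temperature $\beta$. Suppose that some law $Q$ satisfies
\begin{equation}\label{eq:fano}
T\KL(P_{j,\beta}\|Q)\le d/5\qquad(j\in[M]).
\end{equation}
By Fano's inequality, every test of $j$ errs with average probability at least $1-(d/5+\log2)/\log M\ge1/2$. Hence $\mathcal R_T(\beta)\ge\rho^2/32$.

\paragraph{KL divergence bound}
We take $Q=P_{0,\beta'}$ for a finite $\beta'\le\beta$. Write $P=P_{j,\beta}$ and $P'=P_{j,\beta'}$. The Donsker--Varadhan inequality, applied to $\log(dP'/dQ)$, gives
\begin{equation}\label{eq:dv}
\KL(P\|Q)\le2\KL(P\|P')+\log\E_{P'}\frac{dP'}{dQ}=2\KL(P\|P')+\log\E_{P'}e^{D_1(\De)} .
\end{equation}
Here $\De=d\tau\beta'(\vu_0\vu_0^\tH-\vu_j\vu_j^\tH)$, and $D_1$ and $\sigma$ refer to the model $P'$. The equality holds because $dP'/dQ=e^{-\theta_{1,I_1}}\sum_ip'_ie^{\theta_{1,i}}$, where the $p_i'$ are the softmax weights of $P'$.

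\paragraph{Part (a)}
Take $\beta'=\beta$ and $\rho^2=c_0\min\{1,d/(T\sV\beta^2)\}$. Lemma~\ref{lem:warm} gives $\sigma^2(\De)\le C\sV\beta^2\rho^2\le Cc_0\min\{\sV,d/T\}$. For a small absolute constant $c_0$, \eqref{eq:mgf} applies and \eqref{eq:dv} yields \eqref{eq:fano}.

\paragraph{Part (b)}
Take
\[
\beta'=\min\{\beta,160T/d\},\qquad\rho^2=c_0\min\{1,d/(T\cJ(\beta'))\},\qquad c_0\le1/6 .
\]
Then $\Lambda(\beta')\rho^2\le1$. Indeed, $\Lambda(\beta')\le2$ if $\beta'\le1/2$, and otherwise $\cJ(\beta')\ge\Lambda(\beta')/6$ and $T\ge d$. By \eqref{eq:comp} and \eqref{eq:fisher},
\[
\sigma^2(\De)\le\frac{C\beta'^2}{1+\beta'}\big\{\Lambda(\beta')^2\rho^4+\Lambda(\beta')\rho^2\big\}\le C\cJ(\beta')\rho^2\le Cc_0\frac dT .
\]
Since $d/T\le161/(1+\beta')$, for small $c_0$ we may apply \eqref{eq:mgf}, and the last term of \eqref{eq:dv} is at most $d/(10T)$.

If $\beta'=\beta$, then $\KL(P\|P')=0$. Otherwise $\beta'=160T/d$. Given the design, the mean of $|\va_{1,I_1}^\tH\vu_j|^2$ is nondecreasing in the inverse temperature. This fact, Jensen's inequality and \eqref{eq:root} give
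\[
\KL(P\|P')\le\E_P[-\log p'_{I_1}]\le\E_{P'}[-\log p'_{I_1}]\le2\log\E\sum_i(p_i')^{1/2}\le\frac8{\beta'}=\frac d{20T}.
\]
So \eqref{eq:fano} holds in both cases. Finally, $\cJ(\beta')\le\min\{\cJ(\beta),160TH_N/d\}$, so $\rho^2$ has at least the claimed order. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

The displayed rates are the three regimes of Theorem~\ref{thm:lower}(b), so only the upper bound remains. For $T\ge Cd$, the bound \eqref{eq:angle} applies to all $\gamma\ge e^{-cT}$. Integrating over $\gamma$ bounds the expected loss by
\[
C\Big\{\frac d{T\cJ(\beta)}+\frac{d^2}{T^2H_N}\Big\}+e^{-cT}.
\]
Here $e^{-cT}\lesssim T^{-2}\le d^2/(T^2H_N)$, and the loss never exceeds one. For $\beta=\infty$, an estimate that reproduces all indices reverses no round, so Lemma~\ref{lem:rev} replaces \eqref{eq:angle}. \qed

\section{Proofs of Technical Lemmas}\label{sec:lemmas}

We use the following known results.
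\begin{itemize}
\item[(F1)] \emph{Warren's theorem} \cite{warren}. If $q\ge\ell$, then $q$ real polynomials of degree at most two in $\ell$ variables realize at most $(8eq/\ell)^\ell$ sign vectors in $\{-1,1\}^q$.
\item[(F2)] \emph{Bernstein's inequality} \cite[Theorem~2.10]{blm}. If the $Y_t$ are independent and $\sum_t\E|Y_t|^k\le\frac{k!}2vb^{k-2}$ for all $k\ge2$, then $\PP\{|\sum_t(Y_t-\E Y_t)|>\sqrt{2vs}+bs\}\le2e^{-s}$.
\item[(F3)] \emph{Borell's lemma} \cite{borell}. A linear functional $Y$ of a log-concave random vector satisfies $\|Y\|_k\le Ck\|Y\|_1$ for $k\ge1$.
\item[(F4)] \emph{The VC inequality} (\cite[Theorem~8.3.23]{vershynin} with bounded differences). For $q$ i.i.d.\ samples and a class of sets of VC dimension $v$, with probability at least $1-e^{-s}$ all empirical frequencies are within $C\sqrt{(v+s)/q}$ of their means.
\item[(F5)] \emph{Haar isotropy} (see \cite[proof of Lemma~3.1]{source}). For traceless Hermitian $\mB,\Ga$ on $\C^q$, $q\ge2$, and a Haar unitary $\mO$, we have $\E\ip{\mO\mB\mO^\tH}{\Ga}^2=\fro\mB^2\fro\Ga^2/(q^2-1)$.
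\end{itemize}

Let $\vo$ be uniform on the unit sphere of $\C^q$. Then $X=(q|\omega_i|^2)_{i\le q}$ is uniform on the simplex $\Sigma_q=\{x\ge0:\sum_ix_i=q\}$. Multiplying $X$ by an independent Gamma variable of shape $q$ and mean one gives a vector $X^*$ of independent standard exponentials. By Jensen's inequality,
\begin{equation}\label{eq:cvx}
\E f(X)\le\E f(X^*)\qquad\text{for convex }f .
\end{equation}
For real weights $\lambda_i$ one has $\|\sum_i\lambda_i(X_i^*-1)\|_k\le Ck(\sum_i\lambda_i^2)^{1/2}$, for instance by (F2). Applying \eqref{eq:cvx}, and diagonalizing $\Ga$, we obtain for $k\ge2$ and traceless Hermitian $\Ga$
\begin{equation}\label{eq:sphere}
\|\omega_1\|_k\le C\sqrt{k/q},\qquad\|\vo^\tH\Ga\vo\|_k\le Ck\fro\Ga/q .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:curv}}

Drop the index $t$. Let $q_i\propto p_ie^{\theta_i}$ be a probability vector and put $r_i=\log(p_i/q_i)$. Then
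\[
K=\sum_ip_ir_i=\sum_ip_i(e^{-r_i}-1+r_i).
\]
The function $\psi(r)=r^2/(2+|r|)$ is even and convex, and $e^{-r}-1+r\ge\psi(r)$. For $r\le0$ this holds because the left side is at least $r^2/2$. For $r\ge0$ it is equivalent to $(2+r)e^{-r}-2+r\ge0$; this function vanishes at zero and has derivative $1-(1+r)e^{-r}\ge0$. Since $D=r_{I'}-r_I$,
\[
K\ge\tfrac12\E_t\{\psi(r_{I'})+\psi(-r_I)\}\ge\E_t\psi(D/2)=\E_t\frac{D^2}{8+2|D|}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:chain}}

\paragraph{Covering}
Write $\tn\De=\fro{\mathcal T\De}$ for a linear map $\mathcal T$ on $\HH$. Let $0<\varepsilon\le1$, and let $\De_1,\dots,\De_M\in\cS$ have seminorm one and mutual distances at least $\varepsilon$. Draw
\[
q=\max\{4d,\lceil2\pi\varepsilon^{-1}\log M\rceil\}
\]
independent standard Gaussian elements $\bm G_1,\dots,\bm G_q$ of $\HH$.

A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$, here at least $\varepsilon/\pi$. Since $\binom M2e^{-q\varepsilon/\pi}<1$, for some realization the $M$ vectors $(\operatorname{sign}\ip{\bm G_l}{\mathcal T\De_j})_{l\le q}$ are distinct and have no zero entry. Each function $\ip{\bm G_l}{\mathcal T(\vx\vx^\tH-\vy\vy^\tH)}$ is a quadratic polynomial in $4d$ real variables. By (F1), the number $y=M^{1/(4d)}$ satisfies
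\[
y\le\frac{8eq}{4d}\le8e\Big(1+\frac{2\pi}\varepsilon\log y\Big)\le\frac C\varepsilon\sqrt y .
\]
Hence $M\le(C/\varepsilon)^{8d}$. By scaling, $\{\De\in\cS:\tn\De=r\}$ has an $\varepsilon r$-net of at most this size.

\paragraph{Chaining}
Put $Z=\sum_t(\xi_t-\E\xi_t)$. By \eqref{eq:incr} and (F2), for $s\ge1$,
\[
\PP\big\{|Z(\De)-Z(\De')|>3s\sqrt{\dg}\,\tn{\De-\De'}\big\}\le2e^{-s\dg}.
\]
Let $\mathcal N_0=\{\bm0\}$, and for $j\ge1$ let $\mathcal N_j$ be a $2^{-j}r$-net as above. Then $|\mathcal N_j||\mathcal N_{j-1}|\le e^{C'jd}$ for an absolute constant $C'$. Apply the tail bound with $s=(C'+3)j$ to all pairs in $\mathcal N_j\times\mathcal N_{j-1}$. The total failure probability is at most $2\sum_{j\ge1}e^{-3j\dg}\le e^{-\dg}$.

The nearest points to $\De$ in $\mathcal N_j$ and $\mathcal N_{j-1}$ are within $3\cdot2^{-j}r$ of each other. The process $Z$ is continuous, since \eqref{eq:incr} makes each $\E\xi_t$ continuous. Therefore
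\[
|Z(\De)|\le9(C'+3)r\sqrt{\dg}\sum_{j\ge1}j2^{-j}=18(C'+3)r\sqrt{\dg}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:loc}}

We adapt convex localization, as used in \cite{clm}, to the rays of $\cS$. Put
\[
\tn\De=\sqrt T\sigma(\De),\qquad r=25C_1\sqrt{\dg},\qquad f_t(\De)=\tfrac12\E_t\min\{D_t(\De)^2,1\}.
\]
We may assume $T\zeta\ge144r^2$. By \eqref{eq:reg},
\begin{equation}\label{eq:sum}
\sum_t\E|D_t(\De)|^k\le k!\,(T\zeta)^{1-k/2}\,\tn\De^k .
\end{equation}
Since $|f_t(\De)-f_t(\De')|\le\E_t|D_t(\De-\De')|$, both $(W_t)$ and $(f_t)$ satisfy \eqref{eq:incr}.

They are also almost surely continuous for $\tn\cdot$. Indeed, all $p_{t,i}$ are positive, so $\sigma(\De)=0$ implies $\theta_{t,1}=\dots=\theta_{t,N}$ almost surely. Applied to a basis of the null space of $\sigma$, this shows that $W_t$ and $f_t$ factor through the quotient by that space. Work on the two events supplied by Lemma~\ref{lem:chain}.

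Let $\De\in\cS$ with $\tn\De=r$. From $\min\{s^2,1\}\ge s^2-|s|^3$ and \eqref{eq:sum},
\[
\sum_t\E f_t(\De)\ge\tfrac12\big(r^2-6r^3/\sqrt{T\zeta}\big)\ge r^2/4 .
\]
Lemma~\ref{lem:curv} gives $K_t\ge f_t/5$. Hence
\[
K(\De)-W(\De)\ge\tfrac15\big(r^2/4-C_1r\sqrt{\dg}\big)-C_1r\sqrt{\dg}=r^2/500>0 .
\]
The function $K-W$ is convex and vanishes at zero, and $\cS$ is a cone. So $K-W>0$ at every $\De\in\cS$ with $\tn\De\ge r$.

If $L_T(\vx)\le L_T(\vh)$, then \eqref{eq:lift} forces $\tn{\De_{\vx}}<r$, which is the bound on $\sigma^2(\De_{\vx})$. By linearity of $W$, we also get $T\cE_T(\vx)=K(\De_{\vx})\le W(\De_{\vx})\le C_1r\sqrt{\dg}$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}

Drop the index $t$ and put
\[
s_{ij}=\fro{\vv_i\vv_i^\tH-\vv_j\vv_j^\tH}\le\sqrt2,\qquad Y_{ij}=\theta_i-\theta_j,\qquad\varsigma=\fro{\De^\circ}/(d\tau).
\]
The matrix $\vv_i\vv_i^\tH-\vv_j\vv_j^\tH$ is traceless of rank at most two. Thus $\mA_i-\mA_j=(s_{ij}/\sqrt2)(\vo\vo^\tH-\vo'\vo'^\tH)$, where each of $\vo,\vo'$ is uniform on the sphere. By \eqref{eq:sphere} and (F5), $\|Y_{ij}\|_k\le Cks_{ij}\varsigma$ and $\|Y_{ij}\|_2\ge s_{ij}\varsigma$. H\"older's inequality in the form $\|Y\|_2^3\le\|Y\|_1\|Y\|_4^2$ then gives $\|Y_{ij}\|_1\ge cs_{ij}\varsigma$.

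The logits are $\beta X_i$ with $X_i=d|\va_i^\tH\vu|^2$. By \eqref{eq:cvx}, $\E e^{4\beta X_i}\le2$. Let $\bar Z=N^{-1}\sum_ie^{\beta X_i}\ge1$ and $r_{ij}=N^2p_ip_j$. Then $\bar Z^{-2}\le r_{ij}\le e^{\beta(X_i+X_j)}$, so $\E r_{ij}^2\le2$ and $\E r_{ij}^{-1}\le2$. By Cauchy--Schwarz, for $k\ge2$,
\[
\E[r_{ij}|Y_{ij}|^k]\le\sqrt2\,\|Y_{ij}\|_{2k}^k\le s_{ij}^2(Ck\varsigma)^k,\qquad
\E[r_{ij}Y_{ij}^2]\ge\frac{\|Y_{ij}\|_1^2}{\E r_{ij}^{-1}}\ge cs_{ij}^2\varsigma^2 .
\]
Averaging over $i,j$ gives $\E|D|^k\le\sV(Ck\varsigma)^k$ and $\sigma^2\asymp\sV\varsigma^2$. Thus \eqref{eq:suff} holds with $s=\sV$. \qed

\subsection{Invariant pairs and spacings}

The two remaining lemmas share the following preparations. Let $(\va,\va')$ be a random orthonormal pair in $\C^d$, $d\ge3$, whose law is invariant under the unitary maps that fix $\vu$. Put
\[
\mB=d(\va\va^\tH-\va'\va'^\tH),\quad S=d(|\va^\tH\vu|^2+|\va'^\tH\vu|^2),\quad G=\vu^\tH\mB\vu,\quad m=\E S .
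\]
Note that $|G|\le S\le d$. For $\De$ as in \eqref{eq:dec},
\[
\ip\mB\De=\delta G+Y,\qquad Y:=\ip{\mB}{\vw\vu^\tH+\vu\vw^\tH+\Ga}.
\]

\begin{lemma}\label{lem:pair}
Suppose that, for absolute constants,
\begin{equation}\label{eq:hyp}
\|S\|_k\le Ckm\quad(k\ge1),\qquad\E G^2\le dm/3,\qquad d-m\ge cd .
\end{equation}
Then $\E[Y\mid G]=0$, $\E Y^2\asymp m\|\vw\|_2^2+\fro\Ga^2$, and $\|Y\|_k\le Ck\|Y\|_2$ for $k\ge2$.
\end{lemma}

\begin{proof}
Replace $\mB$ by $\mO\mB\mO^\tH$, where $\mO$ is an independent Haar unitary map fixing $\vu$. This preserves $S$, $G$ and the joint law. Then $Y=Y_1+Y_2$ with
\[
Y_1=2\operatorname{Re}(\vw^\tH\mO\mP\mB\vu),\qquad Y_2=\ip{\mO\mB_0\mO^\tH}{\Ga},
\]
where $\mB_0$ is the traceless part of $\mP\mB\mP$ as an operator on $\vu^\perp$. Given $(\va,\va')$, both terms are centered. They are uncorrelated, because changing the sign of $\mO$ on $\vu^\perp$ negates $Y_1$ and fixes $Y_2$.

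From $\|\mB\vu\|_2^2=dS$, $\fro\mB^2=2d^2$ and $\tr(\mP\mB\mP)=-G$, we get
\[
\|\mP\mB\vu\|_2^2=dS-G^2,\qquad\fro{\mB_0}^2=2d(d-S)+\frac{d-2}{d-1}G^2\le2d^2 .
\]
By (F5) and \eqref{eq:hyp},
\[
\E Y_1^2=\frac{2\E(dS-G^2)}{d-1}\|\vw\|_2^2\asymp m\|\vw\|_2^2,\qquad
\E Y_2^2=\frac{\E\fro{\mB_0}^2}{d(d-2)}\fro\Ga^2\asymp\fro\Ga^2 .
\]
The first bound in \eqref{eq:sphere} gives $\|Y_1\|_k\le C\sqrt k\,\|\vw\|_2\|S\|_k^{1/2}\le Ck\sqrt m\,\|\vw\|_2$. Also,
\[
Y_2=d\|\mP\va\|_2^2\,\vo^\tH\Ga\vo-d\|\mP\va'\|_2^2\,\vo'^\tH\Ga\vo',
\]
where each of $\vo,\vo'$ is uniform on the sphere of $\vu^\perp$. The second bound in \eqref{eq:sphere} gives $\|Y_2\|_k\le Ck\fro\Ga$.
\end{proof}

For an orthonormal codebook, the vectors $\va_1,\dots,\va_N$ of one round can be completed to a Haar orthonormal basis. Then $X=(d|\va_i^\tH\vu|^2)_{i\le d}$ is uniform on $\Sigma_d$, and $p_i\propto e^{\beta X_i}$ for $i\le N$. Order the first $N$ coordinates as $X_{(1)}\ge\dots\ge X_{(N)}$ and put $X_{(N+1)}=0$. Following R\'enyi \cite{renyi}, define
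\[
\eta_k=k(X_{(k)}-X_{(k+1)})\quad(k\le N),\qquad\eta_k=X_k\quad(k>N).
\]
For each ordering, $X\mapsto\eta$ is a linear bijection onto $\Sigma_d$. So $\eta$ is uniform on $\Sigma_d$. We have $X_{(k)}=\sum_{j=k}^N\eta_j/j$, and in particular $\E X_{(1)}=H_N$.

For $0<\varepsilon\le1$ let $\cC_\varepsilon=\{\eta_1\le\varepsilon\}=\{X_{(1)}-X_{(2)}\le\varepsilon\}$. Then
\begin{equation}\label{eq:close}
\PP(\cC_\varepsilon)=1-(1-\varepsilon/d)^{d-1}\ge\varepsilon/3 .
\end{equation}
Given $\cC_\varepsilon$, each $\eta_k$ with $k\ge2$ has mean at least one. Moreover $\sum_{i\le N}X_i=\sum_{k\le N}\eta_k$ and $d-X_{(1)}-X_{(2)}\ge\frac13\sum_{k\ge3}\eta_k$. Hence
\begin{equation}\label{eq:means}
\E[X_{(1)}\mid\cC_\varepsilon]\ge\frac{H_N}3,\qquad
\E\Big[\frac1N\sum_{i\le N}X_i\,\Big|\,\cC_\varepsilon\Big]\ge\frac12,\qquad
\E[d-X_{(1)}-X_{(2)}\mid\cC_\varepsilon]\ge\frac d9 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ortho}}

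Let $\varpi=\PP\{I\ne I'\}$, and let $\nu$ be the conditional law given $I\ne I'$. Under $\nu$ the pair $(\va_I,\va_{I'})$ is orthonormal and invariant, with $S=X_I+X_{I'}$ and $G=X_I-X_{I'}$. Put $m=\E_\nu S$ and $g^2=\E_\nu G^2$.

\paragraph{Step 1: the disagreement probability}
For $s>1$, apply \eqref{eq:cvx} to $\eta$:
\[
\E\sum_{k=2}^Ne^{-s(X_{(1)}-X_{(k)})}\le\sum_{k\ge1}b_k\le\frac1{s-1},\qquad b_k:=\prod_{j=1}^k\frac j{j+s}.
\]
The last step telescopes, since $(s-1)b_k=kb_{k-1}-(k+1)b_k$ and $b_0=1$. The ordered weights satisfy $p_{(k)}\le e^{-\beta(X_{(1)}-X_{(k)})}$. Taking $s=\beta/2$ proves \eqref{eq:root}. Taking $s=\beta>1$ gives $\varpi\le2\E(1-p_{(1)})\le2/(\beta-1)$.

On $\cC:=\cC_{1/(1+\beta)}$ we have $\PP\{I'\ne I\mid X,I\}\ge1-p_{(1)}\ge1/(1+e)$. With \eqref{eq:close} and $\varpi\le1$, this shows that
\[
\varpi\asymp\frac1{1+\beta},\qquad\E_\nu F\ge c\,\E[F\mid\cC]\quad\text{for every }F=F(X,I)\ge0 .
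\]
Take $F=X_I$, whose mean given $X$ is at least $N^{-1}\sum_{i\le N}X_i$. Then take $F=d-X_{(1)}-X_{(2)}$, which is at most $d-S$ under $\nu$. By \eqref{eq:means}, $m\ge c$ and $d-m\ge cd$.

\paragraph{Step 2: log-concavity}
By symmetry, the $\nu$-law of $(S,G)$ is the law of $(X_1+X_2,X_1-X_2)$ under the density on $\Sigma_d$ proportional to
\[
p_1p_2=\exp\Big\{\beta(X_1+X_2)-2\log\sum_{i\le N}e^{\beta X_i}\Big\}.
\]
This density is log-concave. By (F3), $\|S\|_k\le Ckm$ and $\|G\|_k\le Ckg$ under $\nu$. In particular $g\le\|S\|_2\le Cm$.

Under this density, condition on $S$ and $X_3,\dots,X_d$. Then $G$ has a density on $[-S,S]$ proportional to
\[
\Big\{2e^{\beta S/2}\cosh(\beta G/2)+\sum_{i=3}^Ne^{\beta X_i}\Big\}^{-2}.
\]
It is even and nonincreasing in $|G|$. So its second moment is at most $S^2/3\le dS/3$, which completes the verification of \eqref{eq:hyp}.

The logarithm of this conditional density is $\beta$-Lipschitz. The density is therefore at most $C/\min\{S,1/\beta\}$, and its second moment is at least $c\min\{S,1/\beta\}^2$. The Paley--Zygmund inequality gives $\nu\{S\ge m/2\}\ge c$. Since $m\ge c$, we get $g\ge c/(1+\beta)$.

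\paragraph{Step 3: integration by parts}
Let $\Phi(\beta)=\E\log(N^{-1}\sum_{i\le N}e^{\beta X_i})$. This function is convex, with $\Phi'(\beta)=\E X_I$ and $\Phi'(0)=1$. We show that $m\asymp\Phi'(\beta)$.

For $i\le N$, consider the vector field $F_i(X)=X_i(d\bm e_i-X)$. It is tangent to $\Sigma_d$ and to each of its facets. Its divergence within $\Sigma_d$ is $(d-X_i)-(d-1)X_i=d(1-X_i)$. The divergence theorem gives
\[
d\,\E[(X_i-1)p_i]=\E[F_i\cdot\nabla p_i]
=\beta\,\E\Big[p_iX_i\Big\{d(1-p_i)-X_i+\sum_{k\le N}p_kX_k\Big\}\Big].
\]
Summing over $i\le N$ yields
\[
2d\{\Phi'(\beta)-1\}=\beta\varpi\,\E_\nu(dS-G^2).
\]
By Step 2, $\Phi'(\beta)-1\asymp\beta\varpi m$. As $\beta\varpi\le C$ and $m\ge c$, this gives $\Phi'(\beta)\le Cm$. For $\beta\ge1$ it also gives $m\le C\Phi'(\beta)$. For $\beta<1$ that bound follows from $\varpi\ge c$ and $\varpi m\le2\E X_I$.

\paragraph{Step 4: the transition at $\beta=1$}
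We show that $\Phi'(\beta)\asymp\Lambda(\beta)$. For real $\ell\ge1$ write $\beta_\ell=1-1/\ell$. We claim that for an absolute constant $C_0$,
\begin{equation}\label{eq:free}
\Phi(\beta_\ell)\le\log\ell\quad(\ell\ge1),\qquad
\Phi(\beta_\ell)\ge\log\ell-C_0\quad(1\le\ell\le H_N).
\end{equation}
The first bound follows from Jensen's inequality and \eqref{eq:cvx}.

For the second, put $Z_*=N^{-1}\sum_{i\le N}e^{\beta_\ell\min\{X_i,\ell\}}\ge1$ and $\mu=\E Z_*$. For $0\le s\le H_d$ we have $s/d\le11/18$ and $s^2/d\le C$. Hence $\PP\{X_1>s\}=(1-s/d)^{d-1}\ge e^{-s-s^2/d}\ge ce^{-s}$, and
\[
\mu=1+\int_0^\ell\beta_\ell e^{\beta_\ell s}\,\PP\{X_1>s\}\,ds\ge1+c\beta_\ell\ell=1+c(\ell-1)\ge c\ell .
\]
The summands of $Z_*$ have nonpositive covariances, because $X_2$ equals $d-X_1$ times a nonnegative variable independent of $X_1$. Each summand is at most $e^{\ell-1}\le N$. So $\operatorname{Var}Z_*\le\mu$, and Chebyshev's inequality gives $\PP\{Z_*<\mu/2\}\le4/\mu$. If $\mu\ge4$, then
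\[
\Phi(\beta_\ell)\ge\E\log Z_*\ge(1-4/\mu)\log(\mu/2)\ge\log\mu-C.
\]
If $\mu<4$, the same conclusion follows from $\Phi\ge0$. This proves \eqref{eq:free}.

Now let $1\le\ell\le H_N$ and $L=e^{C_0+1}$. Convexity and \eqref{eq:free} give
\[
\Phi'(\beta_\ell)\le2\ell\{\Phi(\beta_{2\ell})-\Phi(\beta_\ell)\}\le2\ell(\log2+C_0).
\]
If $\ell\ge L$, they also give
\[
\Phi'(\beta_\ell)\ge\frac\ell{L-1}\{\Phi(\beta_\ell)-\Phi(\beta_{\ell/L})\}\ge\frac\ell L .
\]
If $\ell<L$, this lower bound follows from $\Phi'\ge1$. Finally, for $\beta\ge\beta_{H_N}$, monotonicity gives $H_N/L\le\Phi'(\beta)\le\E X_{(1)}=H_N$. Thus $m\asymp\Phi'(\beta)\asymp\Lambda(\beta)$ for all $\beta$.

\paragraph{Step 5: conclusion}
We have $(d\tau)^k\E|D(\De)|^k=\varpi\,\E_\nu|\delta G+Y|^k$. For $k=2$, Lemma~\ref{lem:pair} gives \eqref{eq:fisher}. For general $k$, the same lemma and Step 2 give, under $\nu$,
\[
\|\delta G+Y\|_k\le Ck(|\delta|g+\|Y\|_2)\le Ck\,d\tau\,\sigma(\De)/\sqrt\varpi .
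\]
This is \eqref{eq:suff} with $s=\varpi\asymp1/(1+\beta)$. \qed

\subsection{Proof of Lemma~\ref{lem:rev}}

We count reversals only among nearly tied rounds, in the spirit of the margin-based analysis of halfspaces \cite{balcan}. Let $\varepsilon=M\dg/T\le1$, where $M\ge24$ is chosen below. Call a round \emph{close} if $\cC_\varepsilon$ occurs in it. By \eqref{eq:close} and Chernoff's bound, there are at least $M\dg/6$ close rounds with probability at least $1-e^{-\dg}$.

Condition on the set of close rounds. In these rounds the pairs $(\va_{t,(1)},\va_{t,(2)})$ are i.i.d., orthonormal and invariant, with $G=\eta_1\in[0,\varepsilon]$ and $S=X_{(1)}+X_{(2)}$. They satisfy \eqref{eq:hyp}:
\begin{itemize}
\item $S$ is linear in $\eta$, which is uniform on a convex set, so (F3) applies;
\item $G^2\le G\le S\le dS/3$;
\item \eqref{eq:means} gives $d-m\ge d/9$, and also $m\ge H_N/3$.
\end{itemize}

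Let $\vx$ be a unit vector at angle $\phi>0$ from $\vh$, and apply Lemma~\ref{lem:pair} to $\De=\vx\vx^\tH$. By \eqref{eq:comp} we have $\delta\le1$, so $\vx^\tH\mB\vx\le\varepsilon+Y$. Also
\[
\E Y^2\ge c(H_N\cos^2\phi\sin^2\phi+\sin^4\phi)\ge c\min\{H_N\sin^2\phi,1\}.
\]
Since $Y$ is centered and $\|Y\|_4\le C\|Y\|_2$, its negative part has mean $\|Y\|_1/2\ge c\|Y\|_2$. By Paley--Zygmund there are absolute constants $c_1,c_2\in(0,1)$ with
\[
\PP\big\{Y<-c_1\min\{\sqrt{H_N}\sin\phi,1\}\big\}\ge c_2 .
\]
A round is reversed exactly when $\vx^\tH\mB\vx<0$. Thus, if $\varepsilon\le c_1$ and $\sin\phi\ge\varepsilon/(c_1\sqrt{H_N})$, then $\vx$ reverses a close round with probability at least $c_2$.

The sets $\{\mB:\vx^\tH\mB\vx<0\}$, indexed by $\vx$, have VC dimension at most $Cd$. Indeed, suppose that $q\ge2d$ matrices $\mB_l$ are shattered. For small $s>0$ the polynomials $\vx^\tH\mB_l\vx+s$ realize all $2^q$ sign vectors. Then (F1) gives $2^q\le(4eq/d)^{2d}$, so $q\le Cd$.

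By (F4), with conditional probability at least $1-e^{-\dg}$, all reversal frequencies among close rounds are within $C/\sqrt M$ of their means. Choose $M$, depending only on $A$, so that $C/\sqrt M\le c_2/2$ and $c_2M/12>A$. Put $C_A=M/c_1$, so that $T\ge C_A\dg$ ensures $\varepsilon\le c_1$. Then every $\vx$ with $\sin\phi\ge C_A\dg/(T\sqrt{H_N})$ reverses at least $c_2M\dg/12>A\dg$ rounds. \qed

\section{Conclusion and Future Work}\label{sec:end}

The $d/T$ excess risk of the MLE in the phaseless Gumbel--Softmax index model needs neither identifiability nor a minimum sample size. Under Haar--Stiefel probing with an orthonormal codebook, the MLE recovers the direction at the minimax rate for all temperatures and all $T\gtrsim d$.

Several questions remain open. For non-orthogonal codebooks our sharp bounds cover only $\beta\le1/8$. For large $\beta$ we do not claim that the bound on $\dist$ in \eqref{eq:allrisk} is optimal, since it also involves estimating $\|\vh\|_2$; compare \cite{chenmaz}. The joint dependence on $d$ and $R^2/\tau$ in Theorem~\ref{thm:global} is shown to be sharp only for $2^{-T}\le\gamma\le2^{-d}$. Finally, our upper bounds hold for any feasible point whose loss is at most $L_T(\vh)$, but we give no efficient algorithm for finding one.

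\end{document}
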